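\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Dset}{\mathbb{D}}
\newcommand{\Hset}{\mathbb{H}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ \textit{#1.}\par\nopagebreak\smallskip}

\title{\textbf{Convergence of the Iterates in Distributed Mirror Descent\\ without Separate Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed mirror descent, in which each agent averages its neighbors' iterates and then takes a mirror step on its own nonsmooth convex cost. Existing proofs that the iterates converge need the Bregman divergence to be convex in its second argument. We prove convergence when the divergence becomes convex after adding any fixed multiple of the kernel. This admits the Tsallis, Burg, Hellinger and log-determinant kernels, with square-summable step sizes, on time-varying networks. The kernel may also contain an arbitrary term whose Hessian is bounded and has modulus of continuity $\omega$. For each nonzero concave $\omega$, we show that non-summable step sizes guarantee convergence over this class if and only if $\sum_k\alpha_k\omega(\alpha_k)<\infty$. Some condition on the kernel is unavoidable: with the $\ell_p$ kernel, $1<p<2$, the method can stay away from the unique minimizer of a linear program.
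\end{abstract}

\section{Introduction}

Mirror descent ({\sf MD}) \cite{NY,BT} replaces the Euclidean projection of the subgradient method by a step in the Bregman divergence $D_\psi$ of a strongly convex kernel $\psi$. Its usefulness comes from the freedom to fit $\psi$ to the feasible set \cite{BMN}. In distributed mirror descent ({\sf DMD}), a network of agents minimizes a sum of private costs by alternating such steps with local averaging of the iterates. The Euclidean case is the projected consensus subgradient method, whose iterates converge to a common minimizer when the step sizes are square-summable but not summable \cite{NOP}. Doan, Bose, Nguyen and Beck \cite{DBNB} extended this conclusion to {\sf MD} and {\sf DMD}, with applications to Lagrangian methods and learning in games in mind.

Their distributed theorem gives up much of the freedom in choosing $\psi$. It assumes \emph{separate convexity}, that is, convexity of $y\mapsto D_\psi(z,y)$, so that averaging cannot increase the total divergence to a minimizer. The same assumption appears in analyses of directed, online and noisy versions of the method \cite{XWK,SJ,YHYL}. It holds for quadratic kernels and for the Shannon entropy, but fails for most other kernels in use; see \cite{BB} and \cite[Table 1]{QZMZ}.

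The known way around the assumption is to change the algorithm and average dual variables \cite{DAW,YAM}. The closest recent work, by Qiu, Zeng, Mei and Zhang \cite{QZMZ}, singles out separate convexity as a main restriction of the theory. It avoids the restriction by combining dual averaging of the iterates with gradient tracking, and obtains stationarity rates for twice differentiable, relatively smooth costs. Drawbacks of primal averaging have also been noted in federated optimization \cite{YZR}. To our knowledge, it has remained open whether the iterates of {\sf DMD} itself converge without separate convexity.

We answer this question. Theorem~\ref{thm:main} proves convergence of the unmodified method for a class of kernels that includes the standard entropies and logarithmic barriers, as well as every kernel with a bounded, uniformly continuous Hessian. Theorem~\ref{thm:sharp} shows that its step-size condition is exact. For example, over kernels with $\nu$-H\"older Hessians, the steps $\alpha_k=(k+1)^{-\gamma}$ with $\gamma\le1$ guarantee convergence precisely when $\gamma>1/(1+\nu)$, whereas $\gamma>1/2$ suffices for a single agent. Theorem~\ref{thm:bias} shows that separate convexity cannot simply be deleted. The main tool is a Lipschitz estimate for the square root of the agents' Jensen gap, which holds uniformly up to the boundary of the domain, where the Hessian of the kernel blows up.

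\section{Centralized Mirror Descent}
\label{sec:central}

We first fix the setting and collect the standard facts that we need about a single agent. Let $\Xset$ be a closed convex subset of a finite-dimensional real Hilbert space $\Hset$. Let $f:\Xset\to\Rset$ be convex and continuous, with minimum value $f^*$ and a nonempty set of minimizers $\Xset^*$.

A \emph{kernel} is a convex, continuously differentiable function $\psi$ on an open convex set $\Dset$ with the following properties. The closure of $\Dset$ contains $\Xset$, the set $\Yset:=\Xset\cap\Dset$ is nonempty, and $\psi$ is $\mu$-strongly convex on $\Yset$. Moreover, either $\Xset\subset\Dset$, or $\norm{\nabla\psi}\to\infty$ at the boundary of $\Dset$. Note that $\Yset$ is dense in $\Xset$. We extend $\psi$ to the closure of $\Dset$ by lower semicontinuity and put $\Xset_\psi:=\{z\in\Xset:\psi(z)<\infty\}$.

For a differentiable function $h$, write
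\[
D_h(z,y):=h(z)-h(y)-\ip{\nabla h(y)}{z-y},\qquad S_h(x,y):=D_h(x,y)+D_h(y,x).
\]
We use the three-point identity
\begin{equation}\label{eq:three}
D_h(z,v)=D_h(z,x)+D_h(x,v)+\ip{\nabla h(x)-\nabla h(v)}{z-x}
\end{equation}
and the bound
\begin{equation}\label{eq:strong}
D_\psi(z,y)\ge\tfrac{\mu}{2}\norm{z-y}^2\qquad(z\in\Xset_\psi,\ y\in\Yset).
\end{equation}
The mirror step from $v\in\Yset$ with direction $g$ and step size $\alpha>0$ is
\[
M_\alpha(v,g):=\mathop{\rm argmin}_{z\in\Xset}\ \{\alpha\ip{g}{z}+D_\psi(z,v)\}.
\]
It is well defined and lies in $\Yset$ \cite[Theorems 23.8 and 26.1]{Rock}. {\sf MD} is the recursion $x_{k+1}=M_{\alpha_k}(x_k,g_k)$ with $g_k\in\partial f(x_k)$. The following estimates are classical \cite{BT}.

\begin{lemma}\label{lem:step}
Let $x=M_\alpha(v,g)$ with $\norm{g}\le L$. Then $\norm{x-v}\le\alpha L/\mu$, $S_\psi(x,v)\le\alpha^2L^2/\mu$, and
\begin{equation}\label{eq:step}
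D_\psi(z,x)\le D_\psi(z,v)+\alpha\ip{g}{z-v}+\frac{\alpha^2L^2}{2\mu}\qquad(z\in\Xset_\psi).
\end{equation}
\end{lemma}

\begin{proof}
Optimality gives $\ip{\alpha g+\nabla\psi(x)-\nabla\psi(v)}{z-x}\ge0$ for $z\in\Xset$. Taking $z=v$ yields $\mu\norm{x-v}^2\le S_\psi(x,v)\le\alpha L\norm{x-v}$, which proves the first two claims. By \eqref{eq:three}, it also yields $D_\psi(z,x)\le D_\psi(z,v)-D_\psi(x,v)+\alpha\ip{g}{z-x}$. Now use \eqref{eq:strong} and $\alpha\ip{g}{v-x}\le\frac{\alpha^2L^2}{2\mu}+\frac\mu2\norm{x-v}^2$.
\end{proof}

Passing from \eqref{eq:step} to convergence of the iterates requires care when the minimizers lie on the boundary of $\Dset$. The usual hypothesis is the \emph{reciprocity condition}:
\begin{equation}\label{eq:R}
\Xset^*\subset\Xset_\psi,\quad\text{and}\quad D_\psi(z,y_n)\to0\ \text{ whenever $y_n\in\Yset$ and $y_n\to z\in\Xset^*$.}\tag{R}
\end{equation}
The theorems of \cite{DBNB} do not list \eqref{eq:R}, but their proofs use it when they assert that the divergence vanishes along a convergent subsequence. The condition is not automatic on curved domains \cite{Pauwels}, so we state it where it is needed.

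Condition \eqref{eq:R} holds whenever $\Xset$ lies in a polyhedron $\mathbb{P}$ on which $\psi$ is finite; compare \cite[Proposition 2]{Pauwels}. Indeed, $\psi$ is then continuous on $\mathbb{P}$ \cite[Theorem 10.2]{Rock} and $2y_n-z\in\mathbb{P}$ for large $n$, so that
\[
D_\psi(z,y_n)\le D_\psi(z,y_n)+D_\psi(2y_n-z,y_n)=\psi(z)+\psi(2y_n-z)-2\psi(y_n)\to0.
\]

\section{Distributed Mirror Descent}
\label{sec:dmd}

Now let $f=\sum_{i=1}^Nf^i$, where the convex function $f^i$ is known only to agent $i$. Given weight matrices $A_k$ and initial points $x_0^i\in\Yset$, {\sf DMD} iterates
\begin{equation}\label{eq:dmd}
v_k^i=\sum_{j=1}^N(A_k)_{ij}\,x_k^j,\qquad x_{k+1}^i=M_{\alpha_k}(v_k^i,g_k^i),\qquad g_k^i\in\partial f^i(v_k^i).
\end{equation}
As in \cite{DBNB}, no selection rule is imposed on the subgradients. We write $\bar x_k:=\frac1N\sum_ix_k^i$.

Let $\kappa\ge0$. We call a function $h\in C^1(\Dset)$ \emph{$\kappa$-admissible} if it is convex on $\Yset$ and
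\begin{equation}\label{eq:adm}
y\mapsto D_h(z,y)+\kappa\,h(y)\quad\text{is convex on $\Yset$ for every $z\in\Yset$.}
\end{equation}
Separate convexity is the case $\kappa=0$. Admissibility is preserved by increasing $\kappa$, by nonnegative linear combinations, and by affine substitutions. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$; we allow $\omega\equiv0$.

\begin{theorem}\label{thm:main}
Suppose
\begin{itemize}
\item each $f^i$ is $L$-Lipschitz on $\Xset$, and $\norm{g_k^i}\le L$;
\item each $A_k$ is doubly stochastic with nonzero entries at least $\eta>0$, and for some $T\ge1$ all entries of all products $A_{k+T-1}\cdots A_k$ are positive;
\item $\psi=\psi_0+\varphi$, where $\psi_0$ is $\kappa$-admissible for some $\kappa\ge0$, and $\varphi\in C^2(\Dset)$ has a Hessian that is bounded on $\Yset$ and satisfies $\norm{\nabla^2\varphi(x)-\nabla^2\varphi(y)}\le\omega(\norm{x-y})$ on $\Yset$ for a modulus $\omega$;
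\item the step sizes are positive, $\sum_k\alpha_k=\infty$, and $\sum_k\big(\alpha_k^2+\alpha_k\omega(\alpha_k)\big)<\infty$.
\end{itemize}
Then $\norm{x_k^i-\bar x_k}\to0$ and $f(x_k^i)\to f^*$ for every $i$. Moreover, $x_k^1,\dots,x_k^N$ converge to one and the same point of $\Xset^*$ in each of the following cases: {\rm(i)} the minimizer is unique; {\rm(ii)} some minimizer lies in $\Dset$; {\rm(iii)} condition \eqref{eq:R} holds.
\end{theorem}

Theorem 2 of \cite{DBNB}, with \eqref{eq:R} made explicit, is the case $\kappa=0$, $\varphi=0$, $\omega\equiv0$, with a fixed matrix and nonincreasing steps. Whenever $\varphi=0$ or $\nabla^2\varphi$ is Lipschitz, we ask only that the steps be square-summable but not summable, however large $\kappa$ is. In cases (i) and (ii) the kernel may be infinite on the boundary, and in case (i) even at the minimizer.

For $h\in C^3$, the Hessian of the function in \eqref{eq:adm} is
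\begin{equation}\label{eq:test}
(1+\kappa)\nabla^2h(y)+\nabla^3h(y)[y-z].
\end{equation}
Admissibility is therefore the Bauschke--Borwein test for separate convexity \cite{BB} with the coefficient $1$ replaced by an arbitrary constant. Third-derivative bounds of this kind, and the Hessian comparison \eqref{eq:hess} below, are familiar from interior-point theory \cite{NN,Guler}.

When $\kappa>0$, averaging can increase the divergence to a minimizer by a multiple of the \emph{Jensen gap}, also called the Bregman information \cite{BMDG}. For a tuple $\bX=(x^1,\dots,x^n)\in\Yset^n$ with mean $\bar x$, this is
\[
J(\bX):=\sum_{i=1}^nh(x^i)-n\,h(\bar x)=\sum_{i=1}^nD_h(x^i,\bar x).
\]
The usual Euclidean consensus estimate does not control $J$, because $\nabla^2h$ may be unbounded. Nor can we assume that $\sqrt J$ is a metric, which is true only for special kernels \cite{CCR}. The next lemma provides a substitute. For a stochastic matrix $B$, let $B\bX$ be the tuple with entries $\sum_jB_{ij}x^j$.

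\begin{lemma}\label{lem:gap}
Let $h$ be $\kappa$-admissible, and put $\beta:=1+\kappa$.
\begin{enumerate}
\item[\rm(a)] For $x,y,w\in\Yset$ and $0<\lambda\le1$,
\[
D_h\big(\lambda y+(1-\lambda)w,\ \lambda x+(1-\lambda)w\big)\le\lambda^{2-\beta}D_h(y,x).
\]
\item[\rm(b)] Let $B$ be an $n\times n$ doubly stochastic matrix whose nonzero entries are at least $b>0$. For $\bX,\bV\in\Yset^n$,
\[
\Big(\sqrt{J(B\bX)}-\sqrt{J(B\bV)}\Big)^2\le\frac12\Big(\frac nb\Big)^{\beta}\sum_{j=1}^nS_h(x^j,v^j).
\]
\item[\rm(c)] Let $v=\sum_ja_jx^j$ be a convex combination of points of $\Yset$ with $a_1\ge\eta$, and let $n>1/\eta$ be an integer. For $z\in\Yset$,
\[
D_h(z,v)\le(1+4n^\beta)\,D_h(z,x^1)+5n\Big[\sum_ja_jh(x^j)-h(v)\Big].
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:gap}}

We prove (a) and (b) by differentiating along segments, and then deduce (c).

\step{Reduction of {\rm(a)} and {\rm(b)} to smooth $h$}
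We work in the affine hull of $\Yset$, which we may assume has positive dimension. Let $\xi$ be a random point with a smooth density that is compactly supported in the relative interior of $\Yset$. For $0<\varepsilon<1$ put
\[
h_\varepsilon(y):=\mathbb{E}\,h\big((1-\varepsilon)y+\varepsilon\xi\big)+\tfrac\varepsilon2\norm{y}^2.
\]
This function is $C^\infty$ on a relative neighborhood of $\Yset$, with positive definite Hessian on $\Yset$. Each map $y\mapsto(1-\varepsilon)y+\varepsilon\xi$ is affine and sends $\Yset$ into itself, so $h_\varepsilon$ satisfies \eqref{eq:adm}. As $\varepsilon\to0$, the values and first derivatives of $h_\varepsilon$ converge to those of $h$ at each point of $\Yset$. Claims (a) and (b) involve only finitely many such quantities. We may therefore assume that $h$ is smooth and that $H:=\nabla^2h$ is positive definite on $\Yset$. Write $\norm{u}_Q^2:=\ip{u}{Qu}$.

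\step{Two estimates along a segment, and proof of {\rm(a)}}
Fix $y,z\in\Yset$, and set $y_\lambda:=z+\lambda(y-z)$ and $G(\lambda):=\lambda^\beta H(y_\lambda)$ for $0<\lambda\le1$. Since \eqref{eq:test} is positive semidefinite,
\[
G'(\lambda)=\lambda^{\beta-1}\big(\beta H(y_\lambda)+\nabla^3h(y_\lambda)[y_\lambda-z]\big)\succeq0.
\]
In particular,
\begin{equation}\label{eq:hess}
H(y_\lambda)\preceq\lambda^{-\beta}H(y).
\end{equation}
Inserting \eqref{eq:hess} in the formula $D_h(y,x)=\int_0^1(1-t)\norm{y-x}^2_{H(x+t(y-x))}dt$ proves (a).

Next fix $\lambda_0\in(0,1]$. For $\lambda_0\le\lambda\le1$ let
\[
p(\lambda):=\nabla h(y_\lambda)-\nabla h(y_{\lambda_0}),\qquad P(\lambda):=\ip{p(\lambda)}{G(\lambda)^{-1}p(\lambda)}.
\]
We have $p'=H(y_\lambda)(y-z)$ and $\frac{d}{d\lambda}D_h(y_\lambda,y_{\lambda_0})=\ip{p}{y-z}\ge0$. Hence
\[
P'=2\lambda^{-\beta}\ip{p}{y-z}-\ip{G^{-1}p}{G'G^{-1}p}\le2\lambda_0^{-\beta}\frac{d}{d\lambda}D_h(y_\lambda,y_{\lambda_0}).
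\]
Since $P(\lambda_0)=0$, integration gives
\begin{equation}\label{eq:grad}
\norm{\nabla h(y)-\nabla h(y_{\lambda_0})}^2_{H(y)^{-1}}\le2\lambda_0^{-\beta}D_h(y,y_{\lambda_0}).
\end{equation}

\step{Proof of {\rm(b)}}
For $t\in[0,1]$ put $d^j:=x^j-v^j$, $u^j:=v^j+td^j$ and $w^i:=\sum_jB_{ij}u^j$. Let $\bar w$ be the mean of the $w^i$ and let $F(t):=J(w^1,\dots,w^n)$. With dots denoting derivatives in $t$,
\[
\dot F=\sum_i\ip{\nabla h(w^i)-\nabla h(\bar w)}{\dot w^i}.
\]
For each $i$ we can write $\bar w=z+\frac1n(w^i-z)$ with $z\in\Yset$. So \eqref{eq:grad} yields
\[
\sum_i\norm{\nabla h(w^i)-\nabla h(\bar w)}^2_{H(w^i)^{-1}}\le2n^\beta F.
\]
If $B_{ij}>0$, then $H(w^i)\preceq b^{-\beta}H(u^j)$ by \eqref{eq:hess}. Using first the row sums and then the column sums of $B$,
\[
\sum_i\norm{\dot w^i}^2_{H(w^i)}\le\sum_{i,j}B_{ij}\norm{d^j}^2_{H(w^i)}\le b^{-\beta}\sum_j\norm{d^j}^2_{H(u^j)}.
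\]
By the Cauchy--Schwarz inequality, for every $\varepsilon>0$,
\[
\Big(\frac{d}{dt}\sqrt{F+\varepsilon}\Big)^2\le\frac12\Big(\frac nb\Big)^\beta\sum_j\norm{d^j}^2_{H(u^j)}.
\]
Finally, $\int_0^1\norm{d^j}^2_{H(u^j)}dt=S_h(x^j,v^j)$. Integrating, applying Jensen's inequality in $t$, and letting $\varepsilon\to0$ proves (b).

\step{Proof of {\rm(c)}}
Put $x:=x^1$ and $w:=(nv-x)/(n-1)$. Since $na_1>1$, the point $w$ is a convex combination of the $x^j$. The $n$-tuple $\bX:=(x,w,\dots,w)$ has mean $v$, and convexity of $h$ gives
\begin{equation}\label{eq:c1}
D_h(x,v)\le J(\bX)\le n\Big[\sum_ja_jh(x^j)-h(v)\Big].
\end{equation}
Let $y:=(x+z)/2$ and $\bX':=(y,w,\dots,w)$, whose mean is $v':=v+(y-x)/n$. Because $z-y=y-x$, identity \eqref{eq:three} shows that $D_h(y,x)\le S_h(x,y)\le D_h(z,x)$. Parts (a) and (b), the latter with $B=I$, then give
\[
nD_h(v',v)\le n^{\beta-1}D_h(z,x),\qquad J(\bX')\le2J(\bX)+n^\beta D_h(z,x).
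\]
On the other hand, direct expansion shows that
\[
J(\bX')-J(\bX)=\ip{\nabla h(x)-\nabla h(v)}{y-x}+D_h(y,x)-nD_h(v',v).
\]
Since $z-x=2(y-x)$, we obtain $\ip{\nabla h(x)-\nabla h(v)}{z-x}\le4J(\bX)+4n^\beta D_h(z,x)$. Substituting this and \eqref{eq:c1} in \eqref{eq:three} proves (c). \qed

\subsection{Proof of Theorem \ref{thm:main}}

We use the same Lyapunov function as \cite{DBNB},
\[
W_k(z):=\sum_{i=1}^ND_\psi(z,x_k^i)\qquad(z\in\Xset_\psi).
\]
We first show that the Jensen gaps are summable, and then that they bound the increase of $W_k$ caused by averaging. Below, $C$ denotes constants that may change from line to line but do not depend on $k$, on $z$, or on the step sizes.

Let $h:=\psi_0+\frac12\norm{\cdot}^2$, which is $\kappa$-admissible, and let $J$ be its Jensen gap. Both $h$ and $\psi$ are strongly convex on $\Yset$, and $h-\psi$ has a bounded Hessian there. Therefore
\begin{equation}\label{eq:equiv}
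C^{-1}D_\psi\le D_h\le CD_\psi\quad\text{on }\Yset\times\Yset.
\end{equation}
Write $\bX_k:=(x_k^i)_i$ and $\bV_k:=(v_k^i)_i=A_k\bX_k$, and define
\[
e_k:=\sqrt{J(\bX_k)},\qquad\rho(t):=t^2+t\,\omega(t),\qquad\delta_k:=\rho(e_k)+\rho(\alpha_k).
\]
Since $e_k^2\ge\frac12\sum_i\norm{x_k^i-\bar x_k}^2$, the convex hull of $x_k^1,\dots,x_k^N$ has diameter at most $2e_k$. This hull contains $\bar x_k$ and every $v_k^i$. The function $\rho$ is increasing, and $\rho(ct)\le\max\{c,c^2\}\rho(t)$ for $c>0$ because $\omega$ is concave and nondecreasing.

\step{An upper bound on $\sum_k\delta_k$}
Let $\Phi(m,\ell):=A_{m-1}\cdots A_\ell$, with $\Phi(m,m):=I$. For $0\le m-\ell\le T$ this matrix is doubly stochastic, with nonzero entries at least $\eta^T$. By Lemma~\ref{lem:step} and \eqref{eq:equiv}, $S_h(x_{\ell+1}^i,v_\ell^i)\le C\alpha_\ell^2$. For $k\le\ell<m\le k+T$, apply Lemma~\ref{lem:gap}(b) to $\bX_{\ell+1}$ and $\bV_\ell$ with $B=\Phi(m,\ell+1)$. As $B\bV_\ell=\Phi(m,\ell)\bX_\ell$, we get
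\[
\sqrt{J(\Phi(m,\ell+1)\bX_{\ell+1})}\le\sqrt{J(\Phi(m,\ell)\bX_\ell)}+C\alpha_\ell.
\]
These inequalities telescope to
\begin{equation}\label{eq:window}
e_m\le\sqrt{J(\Phi(m,k)\bX_k)}+C\sum_{\ell=k}^{m-1}\alpha_\ell\qquad(k\le m\le k+T).
\end{equation}

Convexity of $h$ gives $J(B\bX)\le J(\bX)$ for every doubly stochastic $B$. With $\tau:=\eta^T/2$, we can write $\Phi(k+T,k)=\frac\tau N\bone\bone^\top+(1-\tau)B$ for a doubly stochastic $B$. Convexity of $h$ then gives $J(\Phi(k+T,k)\bX_k)\le(1-\tau)J(\bX_k)$.

Put $\sigma:=(1-\tau)^{1/(2T)}<1$, and set $\alpha_{-1}:=1$ to account for $e_0$. Iterating \eqref{eq:window} yields
\[
e_k\le C\sum_{\ell=-1}^{k-1}\sigma^{k-\ell}\alpha_\ell\le C\max_{-1\le\ell<k}\sigma^{(k-\ell)/2}\alpha_\ell.
\]
Hence $\rho(e_k)\le C\sum_{\ell=-1}^{k-1}\sigma^{(k-\ell)/2}\rho(\alpha_\ell)$. Summing over $k$,
\begin{equation}\label{eq:sum}
\sum_{k=0}^K\delta_k\le C\Big(1+\sum_{k=0}^K\rho(\alpha_k)\Big).
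\end{equation}
So $\sum_k\delta_k<\infty$. In particular $e_k\to0$, and therefore $\norm{x_k^i-\bar x_k}\to0$.

\step{An upper bound on the effect of averaging}
Fix $z\in\Xset_\psi$ and let $R_k(z):=\max_j\|z-x_k^j\|$. For a differentiable $u$ put $E_u(y):=-u(y)-\ip{\nabla u(y)}{z-y}$, so that $D_\psi(z,y)=\psi(z)+E_{\psi_0}(y)+E_\varphi(y)$.

The function $E_{\psi_0}+\kappa\psi_0$ is convex on $\Yset$. This is \eqref{eq:adm} if $z\in\Yset$, and it extends to $z\in\Xset$ by continuity in $z$. As $A_k$ is doubly stochastic and $\sum_i\psi_0(v_k^i)\ge N\psi_0(\bar x_k)$,
\[
\sum_i\big[E_{\psi_0}(v_k^i)-E_{\psi_0}(x_k^i)\big]\le\kappa\sum_i\big[\psi_0(x_k^i)-\psi_0(v_k^i)\big]\le\kappa e_k^2.
\]
For the term $\varphi$, fix $i$ and abbreviate $v:=v_k^i$ and $a_j:=(A_k)_{ij}$. Then
\[
E_\varphi(v)-\sum_ja_jE_\varphi(x_k^j)=-\sum_ja_jD_\varphi(v,x_k^j)+\Big\langle\sum_ja_j\nabla\varphi(x_k^j)-\nabla\varphi(v),\ z-v\Big\rangle.
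\]
The first term on the right is at most $Ce_k^2$, since $\nabla^2\varphi$ is bounded. In the second, expand $\nabla\varphi(x_k^j)$ to first order around $v$. The linear terms cancel because $\sum_ja_j(x_k^j-v)=0$, and each remainder has norm at most $2e_k\,\omega(2e_k)$. Also $\norm{z-v}\le R_k(z)$. Summing over $i$ and adding the bound for $\psi_0$,
\begin{equation}\label{eq:defect}
\sum_iD_\psi(z,v_k^i)\le W_k(z)+C\rho(e_k)\big(1+R_k(z)\big).
\end{equation}

\step{A recursion for $W_k(z)$}
Convexity and Lipschitz continuity of $f^i$ give
\[
\ip{g_k^i}{z-v_k^i}\le f^i(z)-f^i(v_k^i)\le f^i(z)-f^i(\bar x_k)+2Le_k.
\]
Sum \eqref{eq:step} over the agents, and use \eqref{eq:defect} and $2\alpha_ke_k\le\delta_k$. This yields
\begin{equation}\label{eq:rec1}
W_{k+1}(z)+\alpha_k\big[f(\bar x_k)-f(z)\big]\le W_k(z)+C\delta_k\big(1+R_k(z)\big).
\end{equation}
By \eqref{eq:strong}, $R_k(z)\le C(1+W_k(z))$. Hence
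\begin{equation}\label{eq:rec2}
1+W_{k+1}(z)+\alpha_k\big[f(\bar x_k)-f(z)\big]\le(1+C\delta_k)\big(1+W_k(z)\big).
\end{equation}
The product $\prod_k(1+C\delta_k)$ converges. Dividing \eqref{eq:rec2} by its partial products, we find that for each $z\in\Xset_\psi$,
\begin{equation}\label{eq:fejer}
f(z)\le f(\bar x_k)\text{ for all large }k\ \Longrightarrow\ W_k(z)\text{ converges and }\sum_k\alpha_k\big[f(\bar x_k)-f(z)\big]<\infty.
\end{equation}

\step{Proof that $W_{k+T}(\bar x_k)\to0$}
The kernel may be infinite at every minimizer. We will therefore use an earlier iterate as the comparison point, a device from last-iterate analysis \cite{SZ}, and we need $W$ to be small at that point.

Fix $k$ and $j$, and put $z:=x_k^j$ and $\Delta_k:=\sum_{\ell=k}^{k+T-1}\delta_\ell$. We claim that
\begin{equation}\label{eq:spread}
D_\psi(z,x_\ell^i)\le C\Delta_k\qquad\text{whenever }k\le\ell\le k+T\text{ and }\Phi(\ell,k)_{ij}>0.
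\end{equation}
For $\ell=k$ the left side is zero. Suppose the claim holds at $\ell<k+T$, and let $\Phi(\ell+1,k)_{ij}>0$. Then there is an agent $i'$ with $(A_\ell)_{ii'}\ge\eta$ and $\Phi(\ell,k)_{i'j}>0$. The numbers $\sum_m(A_\ell)_{im}h(x_\ell^m)-h(v_\ell^i)$ are nonnegative, and their sum over $i$ is $J(\bX_\ell)-J(\bV_\ell)\le e_\ell^2$. So Lemma~\ref{lem:gap}(c) and \eqref{eq:equiv} give
\[
D_\psi(z,v_\ell^i)\le C\big(D_\psi(z,x_\ell^{i'})+e_\ell^2\big).
\]
By \eqref{eq:step} and \eqref{eq:strong}, $D_\psi(z,x_{\ell+1}^i)\le2D_\psi(z,v_\ell^i)+\alpha_\ell^2L^2/\mu$. This proves the claim at $\ell+1$ with a larger constant. There are only $T$ such steps, so \eqref{eq:spread} follows.

All entries of $\Phi(k+T,k)$ are positive, so $W_{k+T}(x_k^j)\le C\Delta_k$ for every $j$. Since $W_{k+T}$ is a convex function, $W_{k+T}(\bar x_k)\le C\Delta_k\to0$.

\step{Convergence of the function values}
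Suppose that $\liminf_kf(\bar x_k)>f^*$. Since $\Yset$ is dense in $\Xset$, some $z\in\Yset$ has $f(z)<\liminf_kf(\bar x_k)$. Then \eqref{eq:fejer} contradicts $\sum_k\alpha_k=\infty$. Thus $\liminf_kf(\bar x_k)=f^*$.

Suppose next that $\limsup_kf(\bar x_k)>c+\varepsilon$ for some $c>f^*$ and $\varepsilon>0$. Then there are pairs $m<m'$, with $m$ arbitrarily large, such that
\[
f(\bar x_m)\le c<f(\bar x_k)\quad(m<k\le m'),\qquad f(\bar x_{m'})>c+\varepsilon.
\]
Lemma~\ref{lem:step} gives $\norm{\bar x_{k+1}-\bar x_k}\le\alpha_kL/\mu\to0$, so $m'>m+T$ once $m$ is large. Apply \eqref{eq:rec2} with $z=\bar x_m$ for $m+T\le k<m'$:
\[
1+W_{m'}(\bar x_m)\le\big(1+W_{m+T}(\bar x_m)\big)\exp\Big(C\sum_{k\ge m}\delta_k\Big).
\]
The right side tends to $1$ as $m\to\infty$. By \eqref{eq:strong}, $\norm{\bar x_{m'}-\bar x_m}\to0$ along these pairs. This is impossible, since $f$ is Lipschitz and $f(\bar x_{m'})-f(\bar x_m)>\varepsilon$. We conclude that $f(\bar x_k)\to f^*$, and hence $f(x_k^i)\to f^*$.

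\step{Convergence of the iterates}
In case (i), the sublevel sets of $f$ are bounded because $\Xset^*$ is. Each sequence $(x_k^i)_k$ is then bounded, and its only cluster point is the minimizer.

In cases (ii) and (iii), choose $z\in\Xset^*\cap\Xset_\psi$, with $z\in\Dset$ in case (ii). By \eqref{eq:fejer}, $W_k(z)$ is bounded, and by \eqref{eq:strong} so are the iterates. Hence, along a subsequence, all $x_k^i$ tend to one point $x^*\in\Xset^*$. We claim that $x^*\in\Xset_\psi$ and that $W_k(x^*)\to0$ along this subsequence.

In case (iii), this is \eqref{eq:R}. In case (ii), let $\Dset$ contain the closed ball of radius $r>0$ around $z$. The inequalities $D_\psi(z+ru,x_k^i)\ge0$ for $\norm{u}\le1$ give
\[
r\norm{\nabla\psi(x_k^i)}\le D_\psi(z,x_k^i)+\max_{\norm{u}\le1}\psi(z+ru)-\psi(z).
\]
The gradients are thus bounded, so $x^*\in\Dset$, and the claim follows by continuity.

Finally, $W_k(x^*)$ converges by \eqref{eq:fejer}, so its limit is $0$. By \eqref{eq:strong}, $x_k^i\to x^*$ for every $i$. \qed

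\begin{remark}
Inequalities \eqref{eq:sum} and \eqref{eq:rec1} hold for arbitrary positive steps. If $\Xset$ is bounded, they show that $\hat x_K:=\sum_{k\le K}\alpha_k\bar x_k/\sum_{k\le K}\alpha_k$ satisfies
\[
f(\hat x_K)-f(z)\le\frac{W_0(z)+C+C\sum_{k\le K}\rho(\alpha_k)}{\sum_{k\le K}\alpha_k}\qquad(z\in\Xset_\psi).
\]
Taking $\alpha_k=K^{-1/2}$, we see that the usual $O(K^{-1/2})$ rate extends to every admissible kernel that is finite at a minimizer. We have not optimized the dependence of $C$ on the network.
\end{remark}

\section{Examples and Counterexamples}
\label{sec:examples}

We now list kernels to which Theorem~\ref{thm:main} applies, and then show that its step-size condition cannot be relaxed and that its kernel condition cannot be dropped.

By \eqref{eq:test}, a separable kernel $\sum_j\theta(x_j)$ is $\kappa$-admissible if $(z-t)\theta'''(t)/\theta''(t)\le1+\kappa$ for all $t,z$ in the open interval on which $\theta$ is defined. If $\theta''$ is a multiple of $t^{-\beta}$ on $(0,\infty)$, this ratio is $\beta(t-z)/t\le\beta$. If $\theta=-\sqrt{1-t^2}$, it is $3t(z-t)/(1-t^2)\le3/2$. This gives the following values.
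\begin{center}
\begin{tabular}{lll}
\hline
Kernel & $\theta(t)$ & $\kappa$\\
\hline
Shannon & $t\log t$ & $0$\\
Tsallis, $0<q<1$ & $-t^q$ & $1-q$\\
Hellinger & $-\sqrt{1-t^2}$ & $1/2$\\
Burg & $-\log t$ & $1$\\
Inverse power, $r>0$ & $t^{-r}$ & $1+r$\\
\hline
\end{tabular}
\end{center}
In every row but the first, the supremum of the ratio exceeds $1$, so the kernel is not separately convex. All five kernels are strongly convex on bounded sets. The Tsallis and Hellinger kernels are finite on the closed orthant and the closed cube, respectively, so \eqref{eq:R} holds for them. For instance, on the robust regression problem over the simplex considered in \cite{DBNB}, the iterates of {\sf DMD} with any Tsallis kernel converge for all square-summable, non-summable steps.

By affine substitution, the logarithmic barrier of a polytope is $1$-admissible. On positive definite matrices, $\psi=-\log\det$ and $\psi(Y)=-\operatorname{tr}Y^q$, $0<q<1$, are admissible with $\kappa=1$ and $\kappa=1-q$. Indeed, up to a constant, the function in \eqref{eq:adm} is $\operatorname{tr}(ZY^{-1})$ in the first case and $q\operatorname{tr}(ZY^{q-1})$ in the second, and $t\mapsto t^a$ is operator convex for $-1\le a<0$.

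We turn to the step sizes. If $\omega\not\equiv0$, then $\omega(t)\ge\omega(1)\min\{t,1\}$ with $\omega(1)>0$. The summability hypothesis of Theorem~\ref{thm:main} then reduces to $\sum_k\alpha_k\omega(\alpha_k)<\infty$. This condition is necessary for a guarantee over the class, even with $\psi_0=0$.

\begin{theorem}\label{thm:sharp}
Suppose
\begin{itemize}
\item $\Xset=[-1,1]^2$ with coordinates $(t,s)$, $N=2$, $f^1=f^2=|t|$, and $A_k=\frac12\bone\bone^\top$;
\item $\omega$ is a nonzero modulus.
\end{itemize}
Then there is a kernel $\psi\in C^2(\Rset^2)$ with $\frac12I\preceq\nabla^2\psi\preceq\frac32I$, whose Hessian has modulus $\omega$, with the following property. For every positive sequence with $\sum_k\alpha_k\omega(\alpha_k)=\infty$, there is a run of \eqref{eq:dmd} with $\norm{g_k^i}\le1$ in which neither agent's iterates converge.
\end{theorem}

Taking $\omega(t)=t^\nu$, $0<\nu\le1$, gives the threshold $\gamma>1/(1+\nu)$ stated in the introduction. It also follows that no non-summable step sequence works for all $C^2$ kernels. To see this, choose $t_n>0$ with $\sum_{k:\,\alpha_k\ge t_n}\alpha_k\ge2^n$, and take $\omega(t)=\sum_{n\ge1}2^{-n}\min\{1,t/t_n\}$.

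Below $C^2$, even the function values can fail to approach $f^*$.

\begin{theorem}\label{thm:bias}
Suppose
\begin{itemize}
\item $\Xset=\{(t,1):|t|\le1\}\subset\Rset^2$, $N=3$, and $A_k=\frac13\bone\bone^\top$;
\item $\psi(x)=\frac12\norm{x}_p^2$ with $1<p<2$, or $\psi(t,s)=\frac12\big(t^2+s^2+\min\{t,0\}^2\big)$;
\item the step sizes are positive and bounded.
\end{itemize}
Then there are linear costs $f^1,f^2,f^3$ whose sum has the unique minimizer $(-1,1)$, such that $\bar x_k\in[0,1]\times\{1\}$ for all $k$ whenever this holds for $k=0$.
\end{theorem}

Both kernels are continuously differentiable and strongly convex on $\Rset^2$, and the second has a Lipschitz gradient. With steps such as $1/(k+1)$, these examples meet every hypothesis of \cite[Theorem 2]{DBNB} except separate convexity.

\subsection{Proof of Theorem \ref{thm:sharp}}

The two agents will move in opposite directions along the $t$-axis. We design the kernel so that these moves displace both of them in the same direction along the $s$-axis, by an amount of order $\alpha_k\omega(\alpha_k)$.

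\step{Construction of the kernel}
Let $\chi$ be a smooth even function, compactly supported in $\{\frac12<|t|<1\}$ and equal to $1$ on $[\frac58,\frac78]$. With $r_n:=2^{-n}$ and a small constant $c>0$, put
\[
\Gamma(t,s):=\chi(t)\sin(s-8\pi|t|),\qquad\phi_n(x):=c\,r_n^2\,\omega(r_n)\,\Gamma(x/r_n),\qquad\phi:=\sum_{n\ge0}\phi_n,
\]
and let $\psi:=\frac12\norm{\cdot}^2+\phi$. The function $\Gamma$ is smooth with bounded derivatives, so $\|\nabla^j\phi_n\|\le cC\,r_n^{2-j}\omega(r_n)$ for $0\le j\le3$, where $C$ depends only on $\chi$. The $\phi_n$ have disjoint supports and $\omega(r_n)\to0$. Hence the series and its first two derivatives converge uniformly. So $\phi$ is $C^2$ and even in $t$, and $\nabla\phi(0,s)=0$.

Since $\omega$ is concave and nondecreasing,
\[
\norm{\nabla^2\phi_n(x)-\nabla^2\phi_n(y)}\le2cC\,\omega(r_n)\min\{1,\norm{x-y}/r_n\}\le2cC\,\omega(\norm{x-y}).
\]
For given $x$ and $y$, the left side is nonzero for at most two values of $n$. We can therefore fix $c$ so small that $\nabla^2\psi$ has modulus $\omega$ and
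\[
\norm{\nabla^2\phi}\le\tfrac12,\qquad|\partial_t\phi_n|\le r_n/8\ \text{ for all }n,\qquad c\,\omega(1)\le\tfrac12.
\]

\step{Construction of the run}
Let $a_k$ be the largest $r_n$ not exceeding $\alpha_k$. Then $a_k\ge\frac12\min\{\alpha_k,1\}$, so $\sum_ka_k\omega(a_k)=\infty$. Define $s_0:=0$ and
\[
s_{k+1}:=s_k+\epsilon_k\,c\,a_k\,\omega(a_k),
\]
where $\epsilon_k=1$ until $s_k\ge\frac12$, then $\epsilon_k=-1$ until $s_k\le-\frac12$, and so on. The increments have size at most $\frac12$, and their sizes are not summable. So $s_k$ stays in $[-1,1]$ and crosses $[-\frac12,\frac12]$ infinitely often.

As $t$ ranges over $[\frac58a_k,\frac78a_k]$, the quantity $8\pi t/a_k$ covers an interval of length $2\pi$. Choose $t_k$ in that range with $\cos\big((s_{k+1}-8\pi t_k)/a_k\big)=-\epsilon_k$. Then $\partial_s\psi(\pm t_k,s_{k+1})=s_{k+1}-\epsilon_kca_k\omega(a_k)=s_k$, and so
\begin{equation}\label{eq:run}
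\nabla\psi(\pm t_k,s_{k+1})=\nabla\psi(0,s_k)\pm(b_k,0),\qquad b_k:=t_k+\partial_t\phi(t_k,s_{k+1})\in[a_k/2,\,a_k].
\end{equation}

Start both agents at the origin, and suppose that $v_k^1=v_k^2=(0,s_k)$. Since $b_k\le\alpha_k$, the vectors $g_k^1=(-b_k/\alpha_k,0)$ and $g_k^2=(b_k/\alpha_k,0)$ are subgradients of $|t|$ at this point. By \eqref{eq:run}, the mirror steps are $x_{k+1}^1=(t_k,s_{k+1})$ and $x_{k+1}^2=(-t_k,s_{k+1})$, both of which lie in $\Xset$. Their average is $(0,s_{k+1})$. By induction, the second coordinate of each agent is $s_k$, which does not converge. \qed

\begin{remark}
The run above uses the freedom to choose subgradients. If $\alpha_k\le1$, the same iterates are produced with no such freedom by the linear costs $f^1=-t$, $f^2=t$ and the step sizes $b_k\in[\alpha_k/4,\alpha_k]$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:bias}}

Let $\theta(t):=\psi(t,1)$. Then $\theta'$ is an increasing homeomorphism of $\Rset$ with $\theta'(0)=0$; call its inverse $u$. For a linear cost of slope $g$, the mirror step sends $t$ to the projection of $u(\theta'(t)-\alpha g)$ onto $[-1,1]$. This map is nondecreasing in $t$.

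We claim that there are $b\in(1,2)$ and $\zeta_0>0$ such that $|u|\le1$ on $[-2\zeta_0,2\zeta_0]$ and
\begin{equation}\label{eq:bias}
2u(-\zeta)+u(b\zeta)\ge0\qquad(0<\zeta\le\zeta_0).
\end{equation}
For the $\ell_p$ kernel, $\theta'(t)=\operatorname{sgn}(t)|t|^{p-1}(1+|t|^p)^{2/p-1}$. Hence $u$ is odd and $u(b\zeta)/u(\zeta)\to b^{1/(p-1)}$ as $\zeta\downarrow0$, so any $b\in(2^{p-1},2)$ works. For the second kernel, $u(\zeta)=\zeta$ and $u(-\zeta)=-\zeta/2$ for $\zeta\ge0$, so any $b\in(1,2)$ works.

Put $c:=\zeta_0/\sup_k\alpha_k$, $f^1=f^2:=ct$ and $f^3:=-bct$. Then $f=(2-b)ct$ is minimized only at $t=-1$. All three agents take their step from $\bar x_k$. If its first coordinate is nonnegative, then by monotonicity and \eqref{eq:bias} the first coordinate of $\bar x_{k+1}$ is at least $\frac13\big[2u(-c\alpha_k)+u(bc\alpha_k)\big]\ge0$. The theorem follows by induction. \qed

\section{Conclusion}

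We have shown that distributed mirror descent with primal averaging does not need a separately convex divergence. It is enough that the divergence be convex up to a multiple of the kernel, and the kernel may be perturbed by any term with a bounded, uniformly continuous Hessian. The modulus of that Hessian determines exactly which non-summable step sizes guarantee convergence over the class, while for kernels that are not twice differentiable the method can miss the optimum altogether.

Two questions remain. Our necessity result concerns a class of kernels, and a particular kernel may tolerate larger steps. Also, when there are several minimizers, all on the boundary of $\Dset$, and \eqref{eq:R} fails, we prove consensus and convergence of the function values but not convergence of the iterates.

\end{document}
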